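# A Collapse Law for Imbalanced Learning-based Sampling in Physics-informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the shape of the training set produced by Residual-based Smote (RSmote), the adaptive sampling method for physics-informed neural networks of Luo, Yang, Yuan, Xu and Hao. RSmote repeatedly keeps the fraction $\lambda<1/2$ of points with the largest residuals and oversamples them. We prove that when these points gather in a small region, they do not fill it. In almost every round they are close to a sum of point masses with geometric weights $(1-\beta)\beta^s$, where $\beta=\lambda/(1-\lambda)$. Their effective sample size is therefore asymptotically at most $1/(1-2\lambda)$, however many points are used. This constant is sharp, and equals 10 at the recommended ratio $\lambda=0.45$. The training algorithm is arbitrary, provided that the residual is Lipschitz on the scale of the region and is rarely tied at distant points. We deduce that $m$ separate regions can be sampled evenly in a positive fraction of rounds exactly when $\lambda\ge(m-1)/(2m-1)$. We also give a Poisson problem, trained with weight decay, on which RSmote has relative error near one while independent local sampling has relative error near zero.

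## 1. Introduction

Solutions of partial differential equations (PDEs) often have shocks, interfaces or peaks that occupy a small part of the domain. Physics-informed neural networks (PINNs) [1] see the equation only at their collocation points, and a uniform sample places few points on such features. Adaptive sampling moves points toward them, using the PDE residual as a guide.

RSmote [2] does this without a large pool of candidate points. It keeps the training points with the largest residuals, interpolates between them with the SMOTE algorithm [3], and adds fresh uniform points. Its supporting theory [2, Section 4] treats the points in the difficult region as independent uniform samples, and bounds the generalization error by the inverse square root of their number. After many rounds, however, most of these points descend from earlier synthetic points. This raises a question: *how many points is the RSmote sample really worth?*

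The difficulty is that the network is retrained in every round, so the criterion of selection reacts to the sample. One might expect this feedback to spread the points out, since a crowded location is learned and then loses its points. We show that the feedback can choose where the clusters lie, but cannot prevent them or change their geometric weights. We work in the regime where the difficult region has small volume, which is where local sampling has the most to gain.

The contributions are the following.

- **A collapse law.** The adaptive sample approaches a geometric sum of point masses, with a non-asymptotic error bound for the finite algorithm (Theorem 1).
- **A sharp effective sample size.** The sample is worth at most $1/(1-2\lambda)$ points (Corollary 1). This constant cannot be improved, and a logarithmic rate of convergence is unavoidable (Theorem 2).
- **A lower bound on the PDE error.** Collapse can prevent the learning of an exactly representable solution (Theorem 3).
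- **A threshold for the ratio.** Even sampling of $m$ regions is possible exactly when $\lambda\ge(m-1)/(2m-1)$ (Corollary 2).

## 2. Preliminaries

### 2.1. Physics-informed neural networks

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain, and consider an equation $\mathcal Lu=f$ in $\Omega$. A PINN $\hat u(\cdot\,;\Theta)$ is trained on a set $X$ of $n$ points by reducing
$$\frac1n\sum_{x\in X}|\mathcal L\hat u(x;\Theta)-f(x)|^2,$$
possibly with boundary and regularization terms. We call $|\mathcal L\hat u-f|$ the residual.

### 2.2. Residual-based sampling methods for PINNs

Residual-based refinement [4] adds points where the residual is largest, and the RAD method [5] redraws the sample from a density built from the residual. Toscano et al. [6] identify the objectives behind such densities. Jeong et al. [7] show that concentrating on high residuals restricts the stable learning rates.

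The closest result for PINNs concerns the R3 method of Daw et al. [8], which retains high-residual points without oversampling them. They show that, for a *fixed* residual, the retained points accumulate where it is largest. Here the residual may change in every round and may depend on the whole history.

### 2.3. Imbalanced learning and repeated selection

SMOTE generates a synthetic point from a finite set as follows. It draws a *seed* uniformly from the set, draws one of the seed's $k$ nearest neighbors uniformly, and returns a uniform point of the segment between them. As in [9], different synthetic points are generated independently.

Sakho et al. [9] prove that one application of SMOTE to independent data asymptotically copies the data; see also [10]. Proposition 2 below is a version of this fact for arbitrary point sets, at the scale of a small region.

Qiao et al. [11] prove that repeated selection of a top fraction, toward a fixed target, collapses a Gaussian model to one point. For populations with two types, Ficici et al. [12] show that the same kind of selection can cause cycles and chaos when fitness depends on the population. We know of no earlier description of the sample in a continuous space under a changing score, or of a bound like $1/(1-2\lambda)$.

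## 3. RSmote and the collapse phenomenon

### 3.1. Sampling algorithm

Fix a rational $\lambda\in(0,1/2)$ and take $n$ such that $n_1=\lambda n$ is an integer greater than $k$. Put
$$n_2=n-n_1,\qquad \beta=\frac{n_1}{n_2}=\frac{\lambda}{1-\lambda}.$$

**Algorithm 1** (RSmote [2]). Start from any set $X_0$ of $n$ points. In round $t=0,1,\dots$:

1. Train on $X_t$ and obtain a residual $R_t$.
2. Keep the $n_1$ points with the largest residuals, breaking ties arbitrarily. Let $q_t$ be the smallest kept residual.
3. Apply SMOTE to the kept points to generate $n_2-n_1$ synthetic points.
4. Form $X_{t+1}$ from these $n_2$ *adaptive* points and $n_1$ *fresh* uniform points of $\Omega$.

Step 1 may be any randomized function of the history. Steps 3 and 4 use new independent randomness.

For $t\ge1$, let $\mu_t$ be the probability measure that gives mass $1/n_2$ to each adaptive point of $X_t$. Let $\kappa_t\le\mu_t$ be the part discarded in round $t$. We write $\mu(\varphi)=\int\varphi\,d\mu$.

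### 3.2. Collapse phenomenon

An idealized calculation explains the result. Suppose that no fresh point is kept and that SMOTE merely multiplies the kept mass by $1/\beta$. Then $\mu_t=\kappa_t+\beta\mu_{t+1}$, and hence
$$\mu_t=\sum_{s\ge0}\beta^s\kappa_{t+s}.$$
The present sample is thus a geometric average of the future discards, each of mass $1-\beta$.

The proof shows that a typical $\kappa_t$ is nearly a point mass. Discarding a point well below the threshold $q_t$ empties its whole neighborhood. An empty neighborhood refills slowly, so this seldom removes much mass. Most discarded points therefore have nearly equal residuals, and in the absence of ties they must lie close together.

## 4. Theoretical analysis

### 4.1. Windows and hypotheses

We observe the sample at the scale of the difficult region.

**Definition 1** (Window). A window is a nonempty Borel set $H\subsetneq\Omega$, a length $h>0$, and a pseudometric $\varrho$ on $\Omega$ with $\varrho(x,y)\le\min\{1,|x-y|/h\}$. We use the following notation.

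- $v=|H|/|\Omega|$ is the volume fraction.
- $M$ is the least number of cubes of side $h$ that cover $H$.
- $K(\epsilon)$ is the least number of closed $\varrho$-balls of radius $\epsilon$, centered in $H$, that cover $H$.
- $\chi(x)=\varrho(x,H^c)$, where $H^c=\Omega\setminus H$. The *core* is $\{\chi=1\}$.

The basic example is a union of a fixed number of balls of radius $3h$, with $\varrho=\min\{1,|x-y|/h\}$. A thin layer is also a window, if $\varrho$ stretches only the normal direction by $1/h$. In both cases $K(\epsilon)$ stays bounded as $h\to0$.

Let $\mathcal F$ be the set of functions that are 1-Lipschitz for $\varrho$ and vanish on $H^c$, and put
$$\|\nu\|=\sup_{\varphi\in\mathcal F}|\nu(\varphi)|.$$
Note that $\chi\in\mathcal F$ and that $|\varphi|\le\chi\le1$ for all $\varphi\in\mathcal F$. For probability measures, the Wasserstein distance $W(\mu,\nu)$ is the supremum of $\mu(g)-\nu(g)$ over all $g$ that are 1-Lipschitz for $\varrho$.

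**Assumption 1** (Regularity). There are possibly random numbers $\Lambda_t>0$ such that $|R_t(x)-R_t(y)|\le\Lambda_t\varrho(x,y)$ for $x,y\in H$.

**Assumption 2** (Few ties). There is a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that for all $t$, all $s>0$ and all $x,y\in H$,
$$\varrho(x,y)\;\mathbb P_t\big(|R_t(x)-R_t(y)|\le s\Lambda_t\big)\le\omega(s).$$
Here $\mathbb P_t$ is the probability conditional on the history before Step 1 of round $t$.

Nothing is assumed outside $H$, and the size of the residual may decay with $t$. Both assumptions hold for the Poisson equation and tanh networks, the setting of [2, Section 4], after a small random perturbation of the weights. Using such perturbations to remove degeneracy is the idea of smoothed analysis [13].

**Proposition 1.** *Let $O\subset\mathbb R^d$ be bounded and open, $H=x_0+hO$, and $\varrho=\min\{1,|x-y|/h\}$. Consider $-\Delta u=f$, where $f(x)=h^{-2}F((x-x_0)/h)$ on $H$ and $F$ is Lipschitz. Let $\hat u(x)=\phi((x-x_0)/h;\Theta)$, where $\phi$ is a fully connected tanh network with at least one hidden layer.*

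*Suppose that $\Theta_t=\tilde\Theta_t+\xi_t$, where $\tilde\Theta_t$ is the output of any optimizer, $|\tilde\Theta_t|\le B$, and $\xi_t$ is independent and uniform on a centered ball of radius $\sigma>0$. Then Assumptions 1 and 2 hold, with $\omega$ independent of $h$, $n$ and the optimizer.*

*Proof.* In the variable $y=(x-x_0)/h$, the residual is $h^{-2}|\Gamma(y;\Theta_t)|$, where $\Gamma=F+\Delta\phi$. The function $\Gamma$ is bounded and Lipschitz on $\bar O$, uniformly for $|\Theta|\le B+\sigma$. This gives Assumption 1 with $\Lambda_t=\Lambda h^{-2}$ for a constant $\Lambda$. Define
$$\omega(s)=\sup_{y,y'\in\bar O,\ |\tilde\Theta|\le B}\min\{1,|y-y'|\}\;\mathbb P\Big(\big||\Gamma(y;\tilde\Theta+\xi)|-|\Gamma(y';\tilde\Theta+\xi)|\big|\le s\Lambda\Big).$$

Suppose that $\omega(s)\not\to0$. Compactness and the reverse Fatou lemma give $y\ne y'$ such that $\Gamma(y;\Theta)^2=\Gamma(y';\Theta)^2$ on a set of parameters of positive measure. By analyticity this holds for all $\Theta$. Scaling the output weights and comparing quadratic terms gives $|\Delta\phi(y;\Theta)|=|\Delta\phi(y';\Theta)|$ for all $\Theta$.

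A single chain of neurons realizes $\phi(z)=S(w\cdot(z-y))$, where $S$ is an iterate of $\tanh$. Since $S$ is odd and not affine, $S''(0)=0$ and $S''(c)\ne0$ for some $c$. Choosing $w$ with $w\cdot(y'-y)=c$ gives $\Delta\phi(y)=0\ne\Delta\phi(y')$, a contradiction. ∎

From now on $C$ denotes a constant depending only on $d$ and $\lambda$. For a block $I\subset\{1,2,\dots\}$ of $T$ consecutive rounds, write
$$\langle Y_t\rangle=\frac1T\sum_{t\in I}\mathbb EY_t.$$
Our small parameter is
$$\gamma=v+(kM/n)^{1/(d+2)},$$
and we assume $\gamma<1$. For $\epsilon\in(0,1]$, put
$$\mathcal E_0=\epsilon+K(\epsilon)\left(\frac1T+\frac1{\log(1/\gamma)}+\frac{\sqrt\gamma}{\epsilon}\right),\qquad \mathcal E=\mathcal E_0+\sqrt{\omega(3\epsilon)}.$$

A *localized limit* is a sequence of runs, windows and blocks with $\gamma\to0$ and $T\to\infty$, in which $d,\lambda,\omega$ are fixed, both assumptions hold, and $K(\epsilon)$ stays bounded for each $\epsilon$. Along such a limit we let $\epsilon\to0$ slowly enough that $\mathcal E\to0$. For the basic example with fixed $k$, the limits $h\to0$, $n\to\infty$ and $T\to\infty$ may be taken at any relative speeds.

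### 4.2. Error in one round

**Proposition 2.** *For every window and every training rule, the quantity*
$$e_t=\|\mu_t-\kappa_t-\beta\mu_{t+1}\|$$
*satisfies $\mathbb Ee_t\le C\gamma$ for all $t\ge1$.*

*Proof.* Let $\pi$, $\pi^{\rm seed}$ and $\pi^{\rm syn}$ be the empirical probability measures of the kept points, the seeds and the synthetic points of round $t$. Let $\iota$ give mass $1/n_2$ to each kept fresh point. Then
$$\beta\pi=\mu_t-\kappa_t+\iota,\qquad \mu_{t+1}=\beta\pi+(1-\beta)\pi^{\rm syn}.$$
Hence $e_t\le\iota(H)+\|\pi-\pi^{\rm syn}\|$. Bounding $\iota(H)$ by the mass of all fresh points in $H$ gives $\mathbb E\iota(H)\le v$.

Put $\gamma_0=(kM/n)^{1/(d+2)}$ and $\ell=\sqrt d\,\gamma_0h$. Partition $H$ into $N\le M(2/\gamma_0)^d$ pieces of Euclidean diameter at most $\ell$. Then $kN/n\le2^d\gamma_0^2$. Condition on the kept points. The seeds are independent with law $\pi$, so
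$$\mathbb E\|\pi-\pi^{\rm seed}\|\le\frac{2\ell}h+\sum_{\text{pieces }A}\mathbb E|\pi(A)-\pi^{\rm seed}(A)|\le\frac{2\ell}h+\sqrt{\frac N{n_2-n_1}}\le C\gamma_0.$$

For a kept point $x$, let $r(x)$ be the distance to its $k$-th nearest kept neighbor. Call $x$ *long* if $r(x)>6\ell$ and the closed Euclidean ball $\bar B(x,r(x))$ meets $H$. We count long points by Stone's cone argument [14].

Fix a piece, place the origin in it, and consider the long points whose balls meet this piece. They satisfy $|x|\le r(x)+\ell$. Those with $|x|\le3\ell$ are within $6\ell$ of one another, so there are at most $k$ of them. Split the others into $C$ classes, within each of which the directions $x/|x|$ differ by at most $1/2$. If $x$ has the largest norm in its class and $y$ is another member, then
$$|x-y|\le|x|-|y|+|y|/2<|x|-\ell\le r(x).$$
Each class therefore has at most $k$ members. In total there are at most $CkN$ long points.

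If a seed is not long, then either its synthetic point is within $6\ell$ of it, or both points lie outside $H$. Consequently
$$\mathbb E\|\pi^{\rm seed}-\pi^{\rm syn}\|\le\frac{6\ell}h+\frac{CkN}{n_1}\le C\gamma_0.\qquad∎$$

### 4.3. Discarded points

The next proposition is the main step. It uses no randomness in the training.

**Proposition 3.** *Under Assumption 1 there are measures $0\le\kappa'_t\le\kappa_t$, carried by*
$$\{x\in H:\ q_t-3\epsilon\Lambda_t\le R_t(x)\le q_t\},\tag{1}$$
*such that $\langle\|\kappa_t-\kappa_t'\|\rangle\le C\mathcal E_0$ on every block of length $T$.*

*Proof.* Cover $H$ by $K(\epsilon)$ closed $\varrho$-balls $B_i$ of radius $\epsilon$ with centers $y_i$. Retain only the indices with $\chi(y_i)\ge2\epsilon$. The remaining balls lie in $H$ and cover $\{\chi\ge3\epsilon\}$. The functions
$$\varphi_i=\big(2\epsilon-\varrho(\cdot,y_i)\big)_+$$
belong to $\mathcal F$, and $\varphi_i\ge\epsilon$ on $B_i$.

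Say that $i$ is *emptied* in round $t$ if $\varphi_i$ vanishes at every kept point. Let $\kappa_t'$ be the restriction of $\kappa_t$ to the union of the balls whose indices are not emptied.

For each atom $x$ of $\kappa'_t$ there is a kept point $y\in H$ with $\varrho(x,y)<3\epsilon$. Since $R_t(x)\le q_t\le R_t(y)$, Assumption 1 places $x$ in the set (1). The rest of $\kappa_t$ lies in emptied balls or in $\{\chi<3\epsilon\}$, so
$$\|\kappa_t-\kappa'_t\|\le3\epsilon+\sum_i\mu_t(B_i)\,\mathbf 1\{i\text{ is emptied in round }t\}.\tag{2}$$

Fix $i$ and an integer $L\ge1$. By the definition of $e_t$,
$$\beta\mu_{t+1}(\varphi_i)\le(\mu_t-\kappa_t)(\varphi_i)+e_t.$$
The first term on the right is always at most $\mu_t(\varphi_i)$, and it is zero when $i$ is emptied. If $i$ was emptied in a round of $I\cap[t-L,t-1]$, iterating from that round gives
$$\epsilon\,\mu_t(B_i)\le\mu_t(\varphi_i)\le\sum_{l=1}^{\min\{L,t-1\}}\beta^{-l}e_{t-l}.$$
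By Proposition 2, the last sum has expectation at most $C\gamma\beta^{-L}$.

The other rounds of $I$ in which $i$ is emptied are more than $L$ apart. There are at most $1+T/L$ of them, and each contributes at most 1 to (2). Summing over $i$,
$$\langle\|\kappa_t-\kappa'_t\|\rangle\le3\epsilon+K(\epsilon)\left(\frac1T+\frac1L+\frac{C\gamma\beta^{-L}}\epsilon\right).$$
Finally take $L=\lceil\log(1/\gamma)/(2\log(1/\beta))\rceil$, for which $\gamma\beta^{-L}\le\sqrt\gamma/\beta$. ∎

### 4.4. Sampling

Let $\zeta_t=1-\mu_t(\chi)$. This is at most the fraction of adaptive points outside the core, so it is small when RSmote has succeeded in moving its points into the difficult region.

**Theorem 1** (Collapse law). *Let Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1]$. There are random points $z_t\in\Omega$, weights $b_t\in[0,1]$ and errors $D_t\ge0$ with the following properties on every block of length $T$.*

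*(i) We have $\langle D_t\rangle\le C\mathcal E$, and for all $t\ge1$ and $1\le j\le\infty$,*
$$\Big\|\mu_t-\sum_{0\le s<j}\beta^sb_{t+s}\delta_{z_{t+s}}-\beta^j\mu_{t+j}\Big\|\le D_t,\tag{3}$$
*where the last term is omitted when $j=\infty$.*

*(ii) We have*
$$\Big\langle W\Big(\mu_t,\ (1-\beta)\sum_{s\ge0}\beta^s\delta_{z_{t+s}}\Big)\Big\rangle\le C\big(\mathcal E+\langle\zeta_t\rangle\big).$$

*Proof.* (i) Put $b_t=\kappa'_t(\Omega)$ and $Q_t=\iint\varrho\,d\kappa'_t\,d\kappa'_t$. By (1) and $\kappa'_t\le\mu_t$,
$$Q_t\le\iint_{H\times H}\varrho(x,y)\,\mathbf 1\{|R_t(x)-R_t(y)|\le3\epsilon\Lambda_t\}\,d\mu_t(x)\,d\mu_t(y).$$
The measure $\mu_t$ is determined before the training in round $t$. Assumption 2 therefore gives $\mathbb EQ_t\le\omega(3\epsilon)$.

If $b_t>0$, let $z_t$ be an atom of $\kappa'_t$ that minimizes $\int\varrho(x,z_t)\,d\kappa'_t(x)$. This integral is at most $\min\{b_t,Q_t/b_t\}\le\sqrt{Q_t}$. If $b_t=0$, choose $z_t$ arbitrarily. In both cases
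$$a_t:=\|\mu_t-b_t\delta_{z_t}-\beta\mu_{t+1}\|\le e_t+\|\kappa_t-\kappa'_t\|+\sqrt{Q_t}.$$
Propositions 2 and 3 give $\langle a_t\rangle\le C\mathcal E$ on every block of length $T$. Telescoping proves (3) with $D_t=\sum_{s\ge0}\beta^sa_{t+s}$. Applying the bound for $a_t$ to the shifted blocks gives $\langle D_t\rangle\le C\mathcal E$.

(ii) Testing with $\chi$, and using $\kappa_t(1-\chi)\le\zeta_t$, we obtain
$$b_t\ge b_t\chi(z_t)\ge1-\beta-\zeta_t-a_t,\qquad b_t\le\kappa_t(\chi)+\zeta_t\le1-\beta+\beta\zeta_{t+1}+e_t.$$
Let $\nu_t=(1-\beta)\sum_s\beta^s\delta_{z_{t+s}}$. By (3),
$$\|\mu_t-\nu_t\|\le D_t+\sum_{s\ge0}\beta^s|b_{t+s}-(1-\beta)|.$$
Shifting the block by $s$ changes $\langle\zeta_t\rangle$ by at most $s/T$, and $1/T\le\mathcal E$. Thus $\langle\|\mu_t-\nu_t\|\rangle\le C(\mathcal E+\langle\zeta_t\rangle)$.

In the definition of $W$ we may assume $0\le g\le1$. Then $\min\{g,\chi\}\in\mathcal F$ and $0\le g-\min\{g,\chi\}\le1-\chi$. Hence $W(\mu_t,\nu_t)\le\|\mu_t-\nu_t\|+\zeta_t$. ∎

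The points $z_t$ need not be distinct, so the sample may be even more concentrated than the weights suggest. To measure concentration, define for $0<\eta\le1$
$$P_t(\eta)=(\mu_t\otimes\mu_t)\{(x,y):\varrho(x,y)<\eta\}.$$
We call $1/P_t(\eta)$ the *effective sample size* at resolution $\eta$. For point masses $c_i$ at mutual distance at least $\eta$, it is the usual quantity $1/\sum c_i^2$. For a large uniform sample of the basic window it is of order $\eta^{-d}$.

**Corollary 1.** *In the setting of Theorem 1, for all $t,j\ge1$ and $0<\eta\le1$,*
$$\mu_t\big\{x:\varrho\big(x,H^c\cup\{z_t,\dots,z_{t+j-1}\}\big)\ge\eta\big\}\le\beta^j+D_t/\eta,\tag{4}$$
$$P_t(\eta)\ge1-2\lambda-2\zeta_t-8D_t/\eta.\tag{5}$$

*Proof.* For (4), test (3) with $\min\{\eta,\varrho(\cdot,H^c\cup\{z_t,\dots,z_{t+j-1}\})\}$.

For (5) we may assume $D_t\le1$. Put $c_s=\beta^sb_{t+s}\chi(z_{t+s})$ and $\bar c_s=(1-\beta)\beta^s$, so that
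$$\sum_s\bar c_s^2=\frac{1-\beta}{1+\beta}=1-2\lambda.$$
Testing (3) with $\chi$ gives $\sum_{s<j}c_s\ge\sum_{s<j}\bar c_s-\zeta_t-D_t$ for every $j$. Since $\bar c_s$ decreases, summation by parts gives $\sum c_s\bar c_s\ge\sum\bar c_s^2-\zeta_t-D_t$. Therefore
$$\sum c_s^2\ge2\sum c_s\bar c_s-\sum\bar c_s^2\ge1-2\lambda-2\zeta_t-2D_t.$$

Let $\nu=\sum_s\beta^sb_{t+s}\delta_{z_{t+s}}$ and $\Phi(x,y)=\chi(x)\chi(y)(1-\varrho(x,y)/\eta)_+$. Then $(\nu\otimes\nu)(\Phi)\ge\sum c_s^2$ and $(\mu_t\otimes\mu_t)(\Phi)\le P_t(\eta)$. For each $y$, the function $\Phi(\cdot,y)$ lies in $(2\chi(y)/\eta)\mathcal F$. Since $\|\mu_t-\nu\|\le D_t$, the two integrals of $\Phi$ differ by at most
$$(2D_t/\eta)\big(\mu_t(\chi)+\nu(\chi)\big)\le6D_t/\eta.\qquad∎$$

Fix $\eta$ and consider a localized limit. By Markov's inequality, the following holds in all but a vanishing expected fraction of rounds: *if almost all adaptive points lie in the core, their effective sample size is at most $1/(1-2\lambda)+o(1)$.* For $\lambda=0.45$ the bound is 10, and twelve balls of radius $\eta$ hold more than 90% of the adaptive points.

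## 5. Examples and consequences

Throughout this section $k$ is fixed.

### 5.1. Sharpness

If $K(\epsilon)=O(\epsilon^{-p})$ and $\omega(s)=O(s)$, optimizing over $\epsilon$ gives
$$\mathcal E=O\big(\min\{T,\log(1/\gamma)\}^{-1/(2p+1)}\big).$$
We now show that the logarithm is necessary, and that every periodic pattern allowed by Theorem 1(ii) occurs.

**Theorem 2.** *Let $\Omega=(0,1)$ and $\varrho=\min\{1,|x-y|/h\}$, and let $X_0$ be an independent uniform sample.*

*(i) Let $(i_s)_{s\ge0}$ be a periodic sequence in $\{1,\dots,m\}$ that takes every value, and put*
$$p_i(s)=(1-\beta)\sum_{l\ge0}\beta^l\,\mathbf 1\{i_{s+l}=i\}.$$
*There is a localized limit, with times $t_0$ and core intervals $J_1,\dots,J_m$ at mutual $\varrho$-distance 1, such that $\max_{i,\,t\in I}|\mu_t(J_i)-p_i(t-t_0)|\to0$ in probability.*

*(ii) There is a localized limit with $T\ge1/\gamma$ in which every choice of $b_t,z_t,D_t$ satisfying (3) has $\langle D_t\rangle\ge c/\log(1/\gamma)$, where $c=c(\lambda)>0$.*

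*Proof.* **The residual.** Let $p_*=\min_{i,s}p_i(s)>0$. For small $v$, let $H_i$ be the open interval of length $vp_i(0)$ centered at $x_i=i/(m+1)$. Put
$$H=\bigcup_iH_i,\qquad h=vp_*/4,\qquad J_i=[x_i-h,x_i+h].$$
Each $J_i$ lies in the core, and $M$ and $K(\epsilon)$ are bounded independently of $v$.

Set $R_t=0$ outside $H$. On $H_i$, set
$$R_t(x)=A\,\mathrm{rk}_t(i)-\big(1+\xi_t\mathbf 1\{x>x_i\}\big)\frac{|x-x_i|}h,\qquad A=1+\frac4{p_*}.$$
Here the $\xi_t$ are independent and uniform on $[0,1]$, and $\mathrm{rk}_t$ is a prescribed permutation of $\{1,\dots,m\}$. The subtracted term is less than $A-1$. Thus $R_t>0$ on $H$, and the intervals are ordered by $\mathrm{rk}_t$ with gaps of at least 1. Assumption 1 holds with $\Lambda_t=mA$.

Two points in different intervals, or on the same side of one center, have residuals that differ by at least $\varrho$. For points $x_i+uh$ and $x_i-u'h$ on opposite sides, the difference is $|(1+\xi_t)u-u'|$. If $u'\ge3u$, this is at least $\varrho/4$. Otherwise $(1+\xi_t)u-u'$ has density at most $4/\varrho$. So Assumption 2 holds with $\omega(s)=8mAs$.

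**Counting.** Below, $o(1)$ means convergence to zero in probability as $n\to\infty$, with everything else fixed. For an interval $J$, let $nN_t(J)$ and $nN_t'(J)$ be the numbers of training points and of kept points in $J$. In one dimension, only $O(k)$ kept points can seed a synthetic point across an endpoint of $J$. Chebyshev's inequality therefore gives
$$N_{t+1}(J)=N_t'(J)/\beta+\lambda|J|+o(1).\tag{6}$$

**Part (i).** Define $\alpha_0=1$ and $\alpha_{t+1}=\alpha_t/\beta+\lambda$. For large $t_0$, take $v=\lambda/\alpha_{t_0-1}$. By induction using (6), all but $o(n)$ points of $H$ are kept in each round before $t_0$, and $N_t(J)=\alpha_t|J|+o(1)$ for $J\subset H$ and $t\le t_0$.

In round $t_0+s$, give $H_{i_s}$ the lowest rank. We claim that
$$N_{t_0+s}(H_i)=(1-\lambda)p_i(s)+O(v)+o(1),\tag{7}$$
where the implied constant may depend on $s$ but not on $t_0$. For $s=0$ this follows from $\alpha_{t_0}v=1-\lambda+\lambda v$.

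Assume (7) for some $s$. For $i\ne i_s$ we have $(1-\lambda)p_i(s)=\lambda p_i(s+1)$, and these numbers sum to less than $\lambda$. For small $v$ and large $n$, all points of these intervals are therefore kept, and the remaining places are filled from $H_{i_s}$. Thus $N'_{t_0+s}(H_i)=\lambda p_i(s+1)+O(v)+o(1)$ for every $i$. Now (6) gives (7) for $s+1$.

It remains to replace $H_i$ by $J_i$. At time $t_0$, the middle half of $J_i$ holds a fraction at least $(1-\lambda)p_*/4-o(1)$ of the points. By (6), this fraction grows by a factor of at least $1/\beta$, up to $o(1)$, in each round in which none of its points is discarded. Choose $s_0$ with $\beta^{-s_0}(1-\lambda)p_*/4>1$. With probability tending to one, a point of the middle half is discarded within $s_0$ rounds.

All points of $H_i\setminus J_i$ have smaller residuals than that point, so they are discarded in the same round. By (6), $N_t(H_i\setminus J_i)=O(v)+o(1)$ throughout $I=\{t_0+s_0,\dots,t_0+s_0+T-1\}$, for each fixed $T$. Hence $\mu_t(J_i)=p_i(t-t_0)+O(v)+o(1)$ on $I$. Let $n\to\infty$, then $t_0\to\infty$, then $T\to\infty$, and take a diagonal sequence.

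**Part (ii).** Take $m=1$ and any small $v$. Use the same residual and the same recursion for $\alpha_t$, with one change. Whenever $\alpha_tv>\lambda/2$, set $R_t=A+1$ outside $H$ and $\alpha_{t+1}=\lambda$.

In such a round $\alpha_tv\le(1-\lambda)/2+\lambda v<1-\lambda$. With probability tending to one, more than $n_1$ points then lie outside $H$, and every point of $H$ is discarded. By induction, $N_t(J)=\alpha_t|J|+o(1)$ for all $J\subset H$ and each fixed $t$.

These rounds occur at least once in every $C\log(1/v)$ rounds. In each of them, $\mu_t$ is asymptotically uniform on $H$ with mass at least $\lambda/4$, while $\mu_{t+1}(H)=o(1)$. Each half of $H$ supports a tent function of height 1 in $\mathcal F$, and one of the two vanishes at $z_t$. So (3) with $j=1$ forces $D_t\ge\lambda/16-o(1)$. Take $I=\{1,\dots,\lceil1/v\rceil\}$ and $n$ sufficiently large, in particular so that $\gamma\le2v$, and let $v\to0$. ∎

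For the sequence $1,2,\dots,m,1,2,\dots$, the shares in part (i) are $(1-\beta)\beta^l/(1-\beta^m)$ for $0\le l<m$. Then $\zeta_t\to0$ and
$$P_t(\eta)\le(1-2\lambda)\frac{1+\beta^m}{1-\beta^m}+o(1).$$
Letting $m\to\infty$ shows that the constant $1-2\lambda$ in (5) is optimal under Assumptions 1 and 2.

### 5.2. Poisson equation

Let $\Omega=(0,1)^d$ and fix distinct points $x_1,\dots,x_m\in\Omega$. Take $U\in C_c^\infty((-1,1)^d)$ such that $\Psi=-\Delta U$ has $\max|\Psi|=1$. Let $c_\Psi$ be the mean of $\Psi^2$ on $(-1,1)^d$. For small $h$, let $H$ be the union of the disjoint cubes $x_i+h(-1,1)^d$, and put
$$\psi_i(x)=\Psi\Big(\frac{x-x_i}h\Big),\qquad u_\theta(x)=h^2\sum_{i=1}^m\theta_i\,U\Big(\frac{x-x_i}h\Big).$$
The problem $-\Delta u=f:=\sum_i\psi_i$ with zero boundary values has the solution $u=u_{(1,\dots,1)}$.

Fix $\tau,\sigma\in(0,1)$. In round $t$, let $\tilde\theta_t$ be the exact minimizer of
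$$\frac1n\sum_{x\in X_t}|f(x)+\Delta u_\theta(x)|^2+\tau|\theta|^2.$$
Let $\theta_t=\tilde\theta_t+\xi_t$, with $\xi_t$ independent and uniform on $[-\sigma,\sigma]^m$. Write $\mathrm{err}_t=\|u_{\theta_t}-u\|_{L^2}/\|u\|_{L^2}$.

**Theorem 3.** *Let $h\to0$, $n\to\infty$ and $T\to\infty$ at any relative speeds, and put $j=\lceil\log(1/\tau)/\log(1/\beta)\rceil$. Then RSmote satisfies*
$$\liminf\,\langle\mathrm{err}_t\rangle\ge1-\frac{j+1}m.$$
*If the $n_2$ adaptive points are instead drawn independently and uniformly from $H$, then*
$$\limsup\,\langle\mathrm{err}_t\rangle\le\frac{2m\tau}{c_\Psi}+\sigma.$$

For $\tau=m^{-2}$ and $\sigma=1/m$, the two errors are $1-O(\log m/m)$ and $O(1/m)$.

*Proof.* Put $G_i=n^{-1}\sum_{x\in X_t}\psi_i(x)^2$. Since the supports are disjoint,
$$\tilde\theta_{t,i}=\frac{G_i}{G_i+\tau},\qquad R_t=\sum_i|1-\theta_{t,i}|\,|\psi_i|,\qquad \mathrm{err}_t^2=\frac1m\sum_i(1-\theta_{t,i})^2.$$

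Equip $H$ with $\varrho(x,y)=\max_i\big||\psi_i(x)|-|\psi_i(y)|\big|$. This is a window with length $h/\mathrm{Lip}(\Psi)$, bounded $M$, and $K(\epsilon)\le m(1+1/\epsilon)$. At most two indices contribute to $R_t(x)-R_t(y)$, and $|1-\theta_{t,i}|\le2$. So Assumption 1 holds with $\Lambda_t=4$.

For Assumption 2, choose $i$ attaining the maximum in $\varrho(x,y)$ and condition on the other coordinates of $\xi_t$. Then $R_t(x)-R_t(y)$ is a constant plus or minus $\varrho(x,y)|1-\theta_{t,i}|$. The variable $|1-\theta_{t,i}|$ has density at most $1/\sigma$, so we may take $\omega(s)=8s/\sigma$. Theorem 1 now gives $\langle D_t\rangle\to0$.

Let $S$ be the set of indices $i$ for which $\psi_i$ is nonzero at one of $z_t,\dots,z_{t+j-1}$. Then $|S|\le j$. The function $\varphi=\max_{i\notin S}|\psi_i|=\sum_{i\notin S}|\psi_i|$ lies in $\mathcal F$ and vanishes at these points. By (3), $\mu_t(\varphi)\le\beta^j+D_t\le\tau+D_t$.

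Let $nY_t$ be the number of fresh points in $H$, so that $\mathbb EY_t\le v$. Then $\sum_{i\notin S}G_i\le\tau+D_t+Y_t$. Since $\tilde\theta_{t,i}\le\min\{1,G_i/\tau\}$,
$$\sum_i\tilde\theta_{t,i}\le j+1+\frac{D_t+Y_t}\tau.$$
The first claim follows from $\mathrm{err}_t\ge1-m^{-1}\sum_i\theta_{t,i}$ and $\mathbb E\xi_t=0$.

Under independent local sampling, the contribution of the adaptive points to $G_i$ has a law that does not depend on $h$. It converges in probability to $(1-\lambda)c_\Psi/m\ge c_\Psi/(2m)$. The second claim follows from $|1-\theta_{t,i}|\le\min\{1,\tau/G_i\}+\sigma$. ∎

### 5.3. Hyper-parameter selection

The collapse law determines which ratios can serve several difficult regions at once.

**Corollary 2.** *Fix $m\ge2$ and $0<\eta\le1/2$. Consider localized limits with regions $H_1,\dots,H_m\subset H$ at $\varrho$-distance at least $2\eta$ from one another and from $H^c$. Call a round $c$-even if $\min_i\mu_t(H_i)>1/m-c$.*

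*(i) If $\lambda<(m-1)/(2m-1)$, there is $c>0$ such that the expected fraction of $c$-even rounds tends to zero in every such limit.*

*(ii) If $\lambda\ge(m-1)/(2m-1)$, then for every $c>0$ there is such a limit in which this fraction stays bounded away from zero.*

*Proof.* An open ball of radius $\eta$ meets at most one region. Thus (4) gives
$$\min_i\mu_t(H_i)\le\frac{\beta^j+D_t/\eta}{m-j},\qquad1\le j<m.\tag{8}$$
In case (i) we have $\beta/(m-1)<1/m$. Take $j=1$ and apply Markov's inequality.

In case (ii) we have $1-\beta\le1/m$. Subtracting $1-\beta$ from a largest coordinate of a probability vector, and then dividing by $\beta$, gives another probability vector. This is the usual argument that a fat Sierpiński simplex has no holes [15]. Iterating from the uniform vector gives a sequence $(i_s)$ with
$$(1-\beta)\sum_s\beta^s\,\mathbf 1\{i_s=i\}=1/m\quad\text{for every }i.$$
Repeat a sufficiently long initial segment of this sequence periodically, and apply Theorem 2(i) with the intervals $J_i$ as the regions. ∎

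The ratio $0.45$ therefore permits even sampling of at most five regions. By (8), the smallest share decays exponentially as $m$ grows.

For two regions the threshold is $\lambda=1/3$. The Allen–Cahn benchmark in [2, Section 5.7] has two interfaces. With 2000 points, its reported error is about $0.29$ at $\lambda=0.15$ and $0.25$, and below $0.005$ at $\lambda=0.35$ and $0.45$. This jump is consistent with the threshold, but we have not proved that collapse causes it, and it is absent with 10000 points.

### 5.4. Discussion of the hypotheses

Some condition on ties is necessary. If $H$ is an interval, $R_t=\mathbf 1_H$, and ties are broken at random, then (6) shows that the sample in $H$ stays uniform over any fixed number of rounds as $n\to\infty$. Without Assumption 2, Propositions 2 and 3 still express $\mu_t$ approximately as a geometric sum of measures, each carried by a thin band around a level set of a later residual.

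The results are asymptotic and concern a fixed dimension. The bounds are not numerically informative at the sample sizes used in [2], and we have not determined the optimal power of the logarithm.

Finally, collapse of the sample does not by itself imply a large error. A network may remember earlier rounds, or learn from the fresh points alone. In Theorem 3, weight decay rules out both effects.

## 6. Conclusions

When RSmote concentrates its points in a small region, they form a geometric hierarchy of clusters. Their effective number is at most $1/(1-2\lambda)$, for every training rule with regular residuals and few ties. This bound is sharp. It yields an exact threshold for sampling several regions evenly, and it can force a relative error close to one.

The number of RSmote points in such a region therefore cannot serve as the sample size in a generalization bound for independent data. Increasing $n$ does not change this limit, whereas moving $\lambda$ toward $1/2$ raises it. It remains open whether the sampling noise of the algorithm can replace Assumption 2 under exact training.
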